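# Linear Strategies Are Minimax up to the Sharp Factor π/2 in Convex Quadratic Games with Bounded Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games in which an adversary picks $T$ instances of 2-norm at most $X$. The learner picks unconstrained vectors, each after seeing a prescribed subset of the instances, and pays a jointly convex quadratic form in the decisions and the instances. We show that every such game has a linear strategy whose worst-case payoff is at most $\pi/2$ times the minimax value over all strategies, linear or not. The strategy comes from one semidefinite program and does not depend on $X$. If all vectors lie in $\mathbf R^n$ and the payoff treats the $n$ coordinates separately and alike, the factor drops to $1/\gamma_n$, where $\gamma_n=\frac2n\big(\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\big)^2$. For every $n$ we construct on-line games in which all linear strategies lose a factor arbitrarily close to $1/\gamma_n$. Since $1/\gamma_1=\pi/2$, both factors are sharp. Without joint convexity no constant factor is possible.

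## 1 Introduction

A learner and an adversary play for $T$ trials. In trial $t$ the learner names a mean $\theta_t\in\mathbf R^n$, and the adversary then reveals an instance $x_t\in\mathbf R^n$ with $\|x_t\|\le X$. Each mean is scored against a known linear statistic of the whole instance sequence, so that the learner pays

$$\sum_{t=1}^T\Big\|\theta_t-\sum_{q=1}^T M_{tq}\,x_q\Big\|^2. \tag{1}$$

For $M=I$ this is twice the total loss of Gaussian density estimation with unit variance. Other matrices ask the learner to forecast a moving average or the final sample mean.

Takimoto and Warmuth [19] solved the case $M=I$ exactly when the loss of the best fixed mean is subtracted. Their optimal learner is linear in the past instances and does not need to know $X$. Their optimal adversary needs only two points, and the value does not depend on $n$. They asked which other games have simple and efficient minimax strategies. Answers have come one game at a time: square loss on the simplex and on ellipsoids [12], time series prediction [13], and fixed-design regression under a condition on the covariates [1]. In robust optimization and control, linear strategies are a standard substitute for minimax strategies [2, 14]. To our knowledge, no constant bound on the cost of this substitution was known for general convex quadratic payoffs.

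In this paper we determine that cost. We allow any jointly convex quadratic payoff with unconstrained decisions, and each decision may see any prescribed subset of the instances. Let $V$ be the minimax value and $V^{\rm lin}$ the best guarantee of a linear strategy. We prove that

$$V^{\rm lin}\le\frac\pi2\,V, \tag{2}$$

whatever the horizon, the dimensions and the conditioning of the payoff. For the games (1) we find the exact worst case in each dimension $n$:

$$\sup_{T,\;M:\,V>0}\frac{V^{\rm lin}}{V}=\frac1{\gamma_n},\qquad \gamma_n=\frac2n\left(\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\right)^2. \tag{3}$$

The first three ratios are $\pi/2$, $4/\pi$ and $3\pi/8$, and they tend to $1$ as $n$ grows.

The special features of the Gaussian game thus have general counterparts. Our linear learner does not use $X$. In the games (1), an adversary confined to two points secures a fraction $2/\pi$ of the value, so the dimension changes the value by a factor of at most $\pi/2$. In on-line games, a learner who knows $X$ and recomputes its strategy in each trial stays within $\pi/2$ of optimal after every history.

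Inequality (2) covers unconstrained linear-quadratic control with state feedback and bounded disturbances. It also covers worst-case estimation of a bounded population mean under any sampling design.

Joint convexity holds for total losses and for regret against the best off-line *sequence* of decisions. It fails for regret against the best *fixed* parameter, so our theorem does not contain the exact result of [19]. Some restriction is necessary: we show that subtracting a quadratic form in the instances from (1) can make $V^{\rm lin}/V$ arbitrarily large.

Two questions remain open. Do polynomial strategies of a fixed degree achieve a factor below $\pi/2$? What is the sharp factor for control systems of a fixed state dimension?

## 2 Quadratic games with bounded instances

A prime denotes transposition, $\|\cdot\|$ is the 2-norm, and $c_{1..T}=\sum_{t=1}^Tc_t$.

A *convex quadratic game* has instances $x_t\in\mathbf R^{n_t}$ with $\|x_t\|\le X$ for $1\le t\le T$, and decision vectors $\theta_1,\dots,\theta_J$. We stack them into vectors $x$ and $\theta$. The payoff is

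$$L(\theta,x)=\|A\theta-Bx\|^2$$

for given matrices $A$ and $B$. Every jointly convex quadratic form can be written in this way.

Decision $j$ sees the instances indexed by a given set $S_j\subseteq\{1,\dots,T\}$. A *strategy* $\hat\theta$ makes each $\theta_j$ a bounded measurable function of $(x_t)_{t\in S_j}$. The minimax value is

$$V=\inf_{\hat\theta}\sup_x L(\hat\theta(x),x).$$

Let $\mathcal K$ be the space of block matrices whose $(j,t)$ block vanishes unless $t\in S_j$. A *linear strategy* is $\theta=Kx$ with $K\in\mathcal K$. Restricting the infimum to these strategies defines $V^{\rm lin}$.

A game is *on-line* if $J=T$ and $S_t=\{1,\dots,t-1\}$. It is *isotropic of dimension $n$* if all $x_t$ and $\theta_j$ lie in $\mathbf R^n$ and

$$L(\theta,x)=\sum_{i=1}^n\|A_0\theta^{(i)}-B_0x^{(i)}\|^2,$$

where $\theta^{(i)}$ and $x^{(i)}$ collect the $i$-th coordinates. We call the game given by $A_0$, $B_0$ and the same sets $S_j$ its *scalar game*. The game (1) is on-line and isotropic.

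Here are three further examples.

*Regret.* Let $P$ be the orthogonal projection onto the range of $A$. Then $L(\theta,x)-\min_{\tilde\theta}L(\tilde\theta,x)=\|A\theta-PBx\|^2$. So regret against the best off-line decisions is again a convex quadratic payoff. An instance is Gaussian density estimation in which both the learner and the off-line comparator may move their means at a cost $\lambda\|\theta_t-\theta_{t-1}\|^2$.

*Control.* A state evolves as $s_{t+1}=F_ts_t+G_t\theta_t+x_t$ from $s_1=0$, and the cost is a convex quadratic form in the states and controls. Observing the states is equivalent to observing the past instances, so this is an on-line game. Corollary 2 handles $s_1\neq0$. Box constraints on the disturbances are covered by treating each coordinate as a separate instance.

*Sampling.* In the model of Chen, Valiant and Valiant [6], a population has values $x_t\in[-1,1]$. A sample and a target set are drawn from a known joint distribution, and the mean of the target set must be estimated from the sampled values. Introduce one decision for each possible draw. The expected squared error is a convex quadratic payoff, and the linear strategies are their semilinear estimators.

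## 3 Difference from the known π/2 theorems

When $A=0$ there is no learner, and $V$ is the maximum of a convex quadratic form. For scalar instances, the little Grothendieck inequality [9, 18, 15] says that a semidefinite program overestimates this maximum by a factor of at most $\pi/2$. Briët, de Oliveira Filho and Vallentin [5] give the factor $1/\gamma_n$ for $n$-dimensional instances.

Applying such an inequality to each linear strategy separately shows that a semidefinite program approximates $V^{\rm lin}$. This is the form in which $\pi/2$ appears in [6] and in the work of Didier, Sieber and Zeilinger on control [7]. Our results differ in two ways.

1. Those guarantees compare one linear strategy with the other linear strategies. We bound the payoff of every strategy from below. In particular, the best semilinear estimator is within $\pi/2$ of all estimators, and the best linear controller is within $\pi/2$ of all controllers in the setting above.

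2. The classical examples for the sharpness of $\pi/2$ have no learner, so they have $V^{\rm lin}=V$. In our examples the semidefinite program computes $V^{\rm lin}$ exactly, and the whole gap lies between linear and nonlinear play.

Other assumptions lead to other answers. Linear decisions are exactly optimal for Gaussian instances [17], and affine ones for certain systems with a one-dimensional state [4]. In two-stage linear programs with hard constraints they can lose a polynomial factor [3].

The proof of (2) uses sign rounding of a Gaussian vector [8] and Rietz's projection onto linear functions [18]. The additional observation is that this projection can also be applied to the learner without changing what the learner sees. The same property of Gaussians underlies Radner's theorem [17].

The lower bound starts from the contrast between dictator functions and low-influence functions used in hardness of approximation [10, 11]. The main work is to build an on-line game in which only a nonlinear learner can exploit this contrast.

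## 4 The minimax value of a convex quadratic game

We begin with the learner.

**Definition 1** *Let $(K,c_1,\dots,c_T)$ minimize $c_{1..T}$ subject to $K\in\mathcal K$ and*

$$(AK-B)'(AK-B)\preceq \operatorname{diag}(c_1I_{n_1},\dots,c_TI_{n_T}). \tag{4}$$

*For an isotropic game, solve this problem for the scalar game and apply $K$ to each coordinate.*

By a Schur complement this is a semidefinite program of polynomial size. It does not involve $X$. Condition (4) gives the following guarantee at once.

**Theorem 1** *On every instance sequence, bounded or not, the linear strategy of Definition 1 pays at most $\sum_tc_t\|x_t\|^2$.*

The adversary is built from the dual solution.

**Lemma 1** *The minimum in Definition 1 is attained. Moreover, there is a centered Gaussian vector $g=(g_1,\dots,g_T)$ with $\mathbb E\|g_t\|^2=1$ for all $t$ such that*

$$\mathbb E\|(A\tilde K-B)g\|^2\ge c_{1..T}\quad\text{for all }\tilde K\in\mathcal K.$$

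**Proof.** Let $\mathcal S$ be the compact convex set of positive semidefinite matrices $\Sigma$ whose diagonal blocks $\Sigma_{tt}$ have trace $1$. For any matrix $W$, semidefinite duality gives

$$\max_{\Sigma\in\mathcal S}\operatorname{tr}(W\Sigma W')=\min\{\tilde c_{1..T}: W'W\preceq\operatorname{diag}(\tilde c_tI_{n_t})\},$$

since both programs are strictly feasible. The left side is continuous in $W$ and tends to infinity with $\|W\|$. It therefore attains its minimum, which is $c_{1..T}$, on the affine space $\{A\tilde K-B:\tilde K\in\mathcal K\}$.

The function $\operatorname{tr}(W\Sigma W')$ is convex in $W$ and linear in $\Sigma$. By the minimax theorem, a single $\Sigma\in\mathcal S$ makes it at least $c_{1..T}$ on this whole affine space. Take $g\sim N(0,\Sigma)$. □

Given a centered Gaussian vector $g$, let $\Pi$ be the orthogonal projection in $L^2$ onto the linear functions of $g$. We apply it to random vectors coordinate by coordinate.

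**Lemma 2** *Let $P$ be a matrix. If $Y\in L^2$ is a function of $Pg$, then $\Pi Y$ is a linear function of $Pg$.*

**Proof.** Split the space of linear functions of $g$ orthogonally as $H_1\oplus H_2$, where $H_1$ consists of the linear functions of $Pg$. An element of $H_2$ is jointly Gaussian with $Pg$ and uncorrelated with it, hence independent of it. It has mean zero, so it is orthogonal to $Y$. Thus $\Pi Y\in H_1$. □

**Theorem 2**

*(a) In every convex quadratic game there is a distribution on instance sequences against which every strategy has expected payoff at least $\frac2\pi X^2c_{1..T}$.*

*(b) In an isotropic game of dimension $n$, this bound can be achieved using only the instances $\pm X(1,0,\dots,0)$. With instances from the whole sphere of radius $X$, the factor $2/\pi$ can be replaced by $\gamma_n$.*

**Proof.** By scaling we may assume $X=1$.

(a) Take $g$ from Lemma 1. Write the covariance of $g_t$ as $\sum_i\lambda_{ti}u_{ti}u_{ti}'$ with orthonormal $u_{ti}$ and $\lambda_{ti}>0$. The adversary plays

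$$x_t=\sum_i\sqrt{\lambda_{ti}}\,\operatorname{sgn}(u_{ti}'g_t)\,u_{ti}. \tag{5}$$

Then $\|x_t\|^2=\sum_i\lambda_{ti}=1$. The variable $\zeta=u_{ti}'g_t/\sqrt{\lambda_{ti}}$ is standard normal, so Lemma 2 gives $\Pi\operatorname{sgn}\zeta=(\mathbb E|\zeta|)\,\zeta$. Hence $\Pi x=\sqrt{2/\pi}\,g$.

Under any strategy, $\theta_j$ is a function of $(g_t)_{t\in S_j}$. By Lemma 2, $\Pi\theta_j$ is a linear function of the same vectors. Thus $\Pi\theta=\sqrt{2/\pi}\,\tilde Kg$ for some $\tilde K\in\mathcal K$. A projection does not increase norms, so

$$\mathbb E\|A\theta-Bx\|^2\ge\mathbb E\|A\,\Pi\theta-B\,\Pi x\|^2=\frac2\pi\,\mathbb E\|(A\tilde K-B)g\|^2\ge\frac2\pi c_{1..T}.$$

(b) For the first claim, play (5) for the scalar game in the first coordinate.

For the second, take independent copies $g^{(1)},\dots,g^{(n)}$ of the Gaussian vector of the scalar game. Then $g_t=(g_t^{(1)},\dots,g_t^{(n)})$ is standard normal in $\mathbf R^n$. Play $x_t=g_t/\|g_t\|$. By rotation invariance, $\mathbb E\,x_tg_t'=\beta I$ with $\beta=\mathbb E\|g_t\|/n$. So Lemma 2 gives $\Pi x_t=\beta g_t$.

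Let $\Pi_i$ project onto the linear functions of $g^{(i)}$. This amounts to applying $\Pi$ and deleting the terms from the other copies. Therefore $\Pi_ix^{(i)}=\beta g^{(i)}$ and $\Pi_i\theta^{(i)}=\beta\tilde K_ig^{(i)}$, where $\tilde K_i$ is a linear strategy of the scalar game. As in (a), coordinate $i$ contributes at least $\beta^2c_{1..T}$. Finally, $n\beta^2=(\mathbb E\|g_t\|)^2/n=\gamma_n$. □

These adversaries never look at the learner's decisions, so the bounds hold for randomized learners as well. Combining the two theorems gives (2) and one half of (3).

**Corollary 1** *In every convex quadratic game,*

$$\frac2\pi X^2c_{1..T}\le V\le V^{\rm lin}\le X^2c_{1..T}.$$

*In an isotropic game of dimension $n$ the same holds with $\gamma_n$ in place of $2/\pi$.*

A constant term in the payoff can be treated as one more instance.

**Corollary 2** *Let the payoff be $\|A\theta-Bx-b\|^2$. Let $U$ be the least value of $c_0+X^2c_{1..T}$ such that some affine strategy pays at most $c_0+\sum_tc_t\|x_t\|^2$ for all $x$, bounded or not. Then $\frac2\pi U\le V\le U$.*

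**Proof.** Add a scalar instance $x_0$ seen by every decision, and replace $b$ by $bx_0/X$. Setting $x_0=X$ identifies the linear strategies of the new game with the affine strategies of the old one. By homogeneity, $U$ is $X^2$ times the minimum in Definition 1 for the new game. In particular $V\le U$.

The adversary (5) for the new game plays $x_0=\tau X$ with $\tau=\pm1$. A strategy $\hat\theta$ for the old game gives the strategy $\tau\hat\theta(\tau x)$ for the new one. Its payoff equals the old payoff of $\hat\theta$ on $\tau x$. Theorem 2(a) now gives $V\ge\frac2\pi U$. □

## 5 Play from an arbitrary history

In an on-line game, a guarantee from the initial position may be weak after one of the players has erred. Let $h=(\theta_1,x_1,\dots,\theta_{t-1},x_{t-1})$ be any history. Substituting it into the payoff leaves a game of the type in Corollary 2. Write $V|_h$ and $U|_h$ for the two quantities of that corollary.

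The *re-solving learner* finds an affine strategy attaining $U|_h$ in each trial and plays its first decision. This is the usual scheme of minimax model predictive control [14]. It uses $X$ and need not be linear.

**Theorem 3** *In an on-line convex quadratic game, the re-solving learner started from any history $h$ has final payoff at most $\frac\pi2V|_h$.*

**Proof.** Suppose $U|_h$ is attained with coefficients $c_0,c_t,\dots,c_T$. They are nonnegative because the payoff is. After $\theta_t$ and $x_t$ are played, the rest of the same affine strategy is feasible with coefficients $c_0+c_t\|x_t\|^2,c_{t+1},\dots,c_T$. So $U$ never increases during play. After the last trial it equals the payoff, which is therefore at most $U|_h\le\frac\pi2V|_h$. □

## 6 A lower bound for linear strategies

We now prove the other half of (3). Throughout this section $X=1$.

**Theorem 4** *For every $n\ge1$ and $\varepsilon>0$ there is a game of the form (1) in dimension $n$ with $V^{\rm lin}=1$ and $V\le\gamma_n+\varepsilon$.*

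Against a linear learner, the statistics to be predicted need only be uncorrelated with the past. Characters of $\mathbf F_2^D$ are uncorrelated, and suitable linear combinations of them take only the values $\pm1$, so they can serve as instances without any loss. Against a general learner, only the martingale part of the statistics counts. We arrange that the same linear combinations of these martingale parts are nearly Gaussian. This costs the adversary the factor $\gamma_n$.

### The game

Fix $k=2^m$ and $Q\ge2$. Take a complete ordered $Q$-ary tree of height $k$. Name its $k$ levels of internal nodes by the elements $r\in\mathbf F_2^m$, in any order. Let $a_r(\ell)$ be the ancestor of the leaf $\ell$ at level $r$. We regard a leaf as lying below itself.

Let $\nu$ be a map from $\mathbf F_2^D$ to the internal nodes. A *frame* is a pair $e=(\ell,\phi)$, where $\ell$ is a leaf and $\phi:\mathbf F_2^m\to\mathbf F_2^D$ is an affine map with

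$$\nu(\phi(r))=a_r(\ell)\quad\text{for all }r.$$

Such a map is injective. We write $\alpha\in e$ if $\alpha$ is in its image. In that case $\ell$ lies below $\nu(\alpha)$, and $\alpha=\phi(r_\alpha)$, where $r_\alpha$ is the level of $\nu(\alpha)$.

**Lemma 3** *For $D$ large enough, $\nu$ can be chosen so that the following holds for every $\alpha\in\mathbf F_2^D$. Some frame contains $\alpha$, and for each child $b$ of $\nu(\alpha)$, at most a fraction $2/Q$ of the frames containing $\alpha$ have their leaf below $b$.*

The proof is in the appendix. Fix such a $\nu$.

The game has one instance $x_{e,f}\in\mathbf R^n$ for each frame $e$ and each function $f:\mathbf F_2^m\to\{\pm1\}$. The instances are revealed leaf by leaf, from left to right. Let $\mathbb E_{e,f}$ denote the uniform average over these pairs, and let $\hat f(r)=\frac1k\sum_sf(s)(-1)^{r\cdot s}$. Define

$$w_\alpha=\frac1k\Pr\nolimits_e(\alpha\in e),\qquad y_\alpha=k\,\mathbb E_{e,f}\big[\hat f(r_\alpha)\,x_{e,f}\mid\alpha\in e\big].$$

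The weights $w_\alpha$ sum to $1$. The learner chooses $\theta_\alpha$ just before the first instance below $\nu(\alpha)$ is revealed. The payoff is

$$\sum_\alpha w_\alpha\|\theta_\alpha-y_\alpha\|^2. \tag{6}$$

To bring this into the form (1), absorb $\sqrt{w_\alpha}$ into $\theta_\alpha$ and $y_\alpha$. Give each decision its own trial with a zero column in $M$, and each instance its own trial with a zero row. This changes neither $V$ nor $V^{\rm lin}$: the learner can ignore the added instances, the adversary can set them to zero, and the added decisions are best set to zero.

We use two identities. Since $\mathbb E_f\hat f(r)\hat f(\tilde r)$ is $1/k$ for $r=\tilde r$ and $0$ otherwise, any vectors $v_r$ satisfy

$$\mathbb E_f\Big\|\sum_r\hat f(r)v_r\Big\|^2=\frac1k\sum_r\|v_r\|^2. \tag{7}$$

By the definition of $y_\alpha$, any vectors $d_\alpha$ satisfy

$$\sum_\alpha w_\alpha\,d_\alpha'y_\alpha=\mathbb E_{e,f}\Big(\sum_r\hat f(r)\,d_{\phi(r)}\Big)'x_{e,f}. \tag{8}$$

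### Linear learners

**Lemma 4** *The strategy $\theta=0$ pays at most $\mathbb E_{e,f}\|x_{e,f}\|^2$. There is a distribution on sequences of unit instances against which every affine strategy has expected payoff at least $1$. Hence $V^{\rm lin}=1$.*

**Proof.** For the first claim, put $d=y$ in (8) and apply the Cauchy–Schwarz inequality and (7).

For the second, draw $\omega\in\mathbf F_2^D$ and a sign $\tau$ uniformly and independently. The variables $\chi_\alpha=\tau(-1)^{\alpha\cdot\omega}$ are orthonormal and have mean zero. Fix a unit vector $u$ and play

$$x_{e,f}=\sum_r\hat f(r)\chi_{\phi(r)}\,u.$$

Write $\phi(r)=\phi(0)+\Phi r$. Fourier inversion gives $x_{e,f}=\chi_{\phi(0)}f(\Phi'\omega)\,u=\pm u$, so these are unit instances. The orthogonality of the $\hat f(r)$ gives $y_\alpha=\chi_\alpha u$.

An instance revealed before $\theta_\alpha$ is chosen belongs to a leaf that is not below $\nu(\alpha)$. Its frame does not contain $\alpha$, so it involves only the $\chi_\beta$ with $\beta\neq\alpha$. Every affine function of such instances is therefore orthogonal to $y_\alpha$. Thus $\mathbb E\|\theta_\alpha-y_\alpha\|^2\ge1$ for all $\alpha$. □

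### General learners

Let the instance sequence have any finitely supported distribution, and let $\rho^2$ be the least expected payoff against it. From now on $\mathbb E$ averages over the instances and, where they occur, over independent uniform $e$ and $f$.

**Lemma 5** *For every frame $e$ there are random vectors $\xi_{e,r}$, forming a martingale difference sequence in the order of the levels, such that*

$$h_{e,f}=\sum_r\hat f(r)\xi_{e,r}\quad\text{and}\quad\sigma_e^2=\frac1k\sum_r\|\xi_{e,r}\|^2$$

*satisfy*

$$\mathbb E\sigma_e^2\le\rho^2,\qquad \rho^2\le\mathbb E\,h_{e,f}'x_{e,f}+\rho\sqrt{2/Q}.$$

**Proof.** For a node $a$, let $\mathcal F_a^-$ be generated by the instances revealed before those below $a$. Let $\mathcal F_a^+$ also include those below $a$. The best decision is $\theta_\alpha=\mathbb E[y_\alpha\mid\mathcal F^-_{\nu(\alpha)}]$. With $d_\alpha=y_\alpha-\theta_\alpha$, identity (8) gives

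$$\rho^2=\sum_\alpha w_\alpha\mathbb E\|d_\alpha\|^2=\sum_\alpha w_\alpha\mathbb E\,d_\alpha'y_\alpha=\mathbb E\Big(\sum_r\hat f(r)d_{\phi(r)}\Big)'x_{e,f}. \tag{9}$$

For each child $b$ of $\nu(\alpha)$, split $d_\alpha$ into the parts revealed before, during and after $b$:

$$d^-_{\alpha,b}=\mathbb E[d_\alpha\mid\mathcal F_b^-],\qquad d^0_{\alpha,b}=\mathbb E[d_\alpha\mid\mathcal F_b^+]-d^-_{\alpha,b},\qquad d^+_{\alpha,b}=d_\alpha-\mathbb E[d_\alpha\mid\mathcal F_b^+].$$

In the term of (9) indexed by $e=(\ell,\phi)$ and $r$, use the child $b$ of $a_r(\ell)$ on the path to $\ell$.

The parts $d^+$ contribute zero, because $x_{e,f}$ is $\mathcal F_b^+$-measurable.

For fixed $\alpha$, the parts $d^0_{\alpha,b}$ are increments of one martingale over disjoint intervals. So $\sum_b\mathbb E\|d^0_{\alpha,b}\|^2\le\mathbb E\|d_\alpha\|^2$. By Cauchy–Schwarz, (7) and Lemma 3, their contribution to (9) is at most

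$$\Big(\sum_\alpha w_\alpha\sum_b\Pr\nolimits_e(\ell\text{ below }b\mid\alpha\in e)\;\mathbb E\|d^0_{\alpha,b}\|^2\Big)^{1/2}\le\rho\sqrt{2/Q}.$$

Finally put $\xi_{e,r}=d^-_{\phi(r),b}$. These parts contribute $\mathbb E\,h_{e,f}'x_{e,f}$. The vector $\xi_{e,r}$ has mean zero given $\mathcal F^-_{a_r(\ell)}$ and is $\mathcal F_b^-$-measurable. Since $b$ is the next node on the path, we have a martingale difference sequence. Conditional expectation does not increase second moments, so $\mathbb E\sigma_e^2\le\sum_\alpha w_\alpha\mathbb E\|d_\alpha\|^2=\rho^2$. □

The next lemma, proved in the appendix, says that $h_{e,f}$ is nearly Gaussian given the instances.

**Lemma 6** *Let $(\xi_r)_{r\in\mathbf F_2^m}$ be a square-integrable martingale difference sequence in $\mathbf R^n$, in any order, and let $\sigma^2=\frac1k\sum_r\|\xi_r\|^2$. Let $f$ be uniform and let $\zeta_r$ be i.i.d. standard normal, all independent of the sequence. For every 1-Lipschitz $F:\mathbf R^n\to\mathbf R$,*

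$$\Big|\mathbb EF\Big(\sum_r\hat f(r)\xi_r\Big)-\mathbb EF\Big(\frac1{\sqrt k}\sum_r\zeta_r\xi_r\Big)\Big|\le4\sqrt n\,k^{-1/12}(\mathbb E\sigma^2)^{1/2}.$$

**Proof of Theorem 4.** Lemma 4 gives $V^{\rm lin}=1$.

We claim that $V$ is at most the supremum of $\rho^2$ over finitely supported distributions. Restrict the instances to a finite net of the unit ball, and the decisions to a ball containing all possible $y_\alpha$. The strategies then form a compact convex set on which the payoff is convex. By the minimax theorem, some strategy pays at most $\sup\rho^2$ on all sequences from the net. Extend it by rounding each instance to the net. By uniform continuity the added payoff tends to zero with the mesh, which proves the claim.

A Gaussian vector $N(0,C)$ in $\mathbf R^n$ has expected norm at most $\sqrt{\gamma_n\operatorname{tr}C}$. Indeed, $\mathbb E(\sum_i\lambda_i\zeta_i^2)^{1/2}$ is concave and symmetric in the eigenvalues $\lambda_i$ of $C$, so for a fixed trace it is largest when they are equal.

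Given the instances, $k^{-1/2}\sum_r\zeta_r\xi_{e,r}$ is Gaussian with a covariance of trace $\sigma_e^2$. Apply Lemma 6 with $F=\|\cdot\|$ to each frame and average. This gives

$$\mathbb E\,h_{e,f}'x_{e,f}\le\mathbb E\|h_{e,f}\|\le\big(\sqrt{\gamma_n}+4\sqrt n\,k^{-1/12}\big)\rho.$$

By Lemma 5,

$$\rho\le\sqrt{\gamma_n}+4\sqrt n\,k^{-1/12}+\sqrt{2/Q}.$$

Taking $k$ and $Q$ large completes the proof. □

The same game shows that joint convexity cannot be dropped from Corollary 1.

**Theorem 5** *For every $\delta>0$ there is an on-line game with scalar instances, whose payoff is (1) minus $\sum_t\lambda_tx_t^2$ for some $\lambda_t\ge0$, such that $V^{\rm lin}>0$ and $0\le V\le\delta V^{\rm lin}$.*

**Proof.** Let $n=1$ and $0<\varepsilon<1$. Choose $k$ and $Q$ with $4k^{-1/12}\le\varepsilon$ and $\sqrt{2/Q}\le\varepsilon$. Subtract $(1-\varepsilon)\mathbb E_{e,f}x_{e,f}^2$ from (6). Lemma 4 gives $V^{\rm lin}\ge\varepsilon$, and the sequence $x=0$ gives $V\ge0$.

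As in the previous proof, $V$ is at most the supremum of $\rho^2-(1-\varepsilon)v$ over finitely supported distributions, where $v=\mathbb Ex_{e,f}^2\le1$. Lemma 4 gives $\rho^2\le v$, so this quantity is at most $\varepsilon v$. It remains to show that $v$ is small whenever the quantity is nonnegative.

In that case Lemma 5 and (7) give

$$\mathbb E(h_{e,f}-x_{e,f})^2\le\rho^2-2(\rho^2-\varepsilon)+v\le3\varepsilon.$$

Since $|x_{e,f}|\le1$, it follows that

$$\mathbb E(|h_{e,f}|-1)_+\le\sqrt{3\varepsilon},\qquad \mathbb E\sigma_e\ge\mathbb E|h_{e,f}|\ge v-\sqrt{3\varepsilon}.$$

Let $\psi(\sigma)=\mathbb E(\sigma|\zeta|-1)_+$ for a standard normal $\zeta$. This function is convex, nondecreasing, and positive for $\sigma>0$. By Jensen's inequality and Lemma 6 with $F(z)=(|z|-1)_+$,

$$\psi\big(v-\sqrt{3\varepsilon}\big)\le\mathbb E\psi(\sigma_e)\le\sqrt{3\varepsilon}+\varepsilon.$$

For $\varepsilon$ small enough in terms of $\delta$, this forces $v\le\delta$. Hence $V\le\varepsilon\delta\le\delta V^{\rm lin}$. □

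## A Proof of Lemma 3

Let $N$ be the number of internal nodes, and choose the values of $\nu$ independently and uniformly. Fix a point $\alpha$, a level $r$ and a leaf $\ell$. Among the affine maps $\phi$ with $\phi(r)=\alpha$, let $q(\alpha,r,\ell)$ be the fraction that are injective and satisfy $\nu(\phi(\tilde r))=a_{\tilde r}(\ell)$ for all $\tilde r\ne r$.

The mean of $q(\alpha,r,\ell)$ is $\bar q=p_DN^{1-k}$, where $p_D$ is the probability that a random linear map $\mathbf F_2^m\to\mathbf F_2^D$ is injective. This mean is the same for all triples, and $p_D\to1$ as $D\to\infty$.

For $\tilde r\neq r$, the point $\phi(\tilde r)$ is uniform on $\mathbf F_2^D$. So changing one value of $\nu$ changes $q(\alpha,r,\ell)$ by at most $k2^{-D}$. The bounded differences inequality gives

$$\Pr\big(|q(\alpha,r,\ell)-\bar q|>\bar q/3\big)\le2\exp\Big(-\frac{2\bar q^2\,2^D}{9k^2}\Big).$$

There are only $2^DkQ^k$ triples. Hence for large $D$ some $\nu$ puts every $q(\alpha,r,\ell)$ in $[\frac23\bar q,\frac43\bar q]$.

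For a leaf $\ell$ below $\nu(\alpha)$, the number of frames with leaf $\ell$ that contain $\alpha$ is $2^{Dm}q(\alpha,r_\alpha,\ell)$. These numbers are positive and within a factor $2$ of each other. The $Q$ children of $\nu(\alpha)$ have equally many leaves below them, and the lemma follows. □

## B Proof of Lemma 6

For $s\in\mathbf F_2^m$ put $z_s=\frac1k\sum_r(-1)^{r\cdot s}\xi_r$, and let $Z=\max_s\|z_s\|$. Then

$$\sum_r\hat f(r)\xi_r=\sum_sf(s)z_s,\qquad \sum_sz_sz_s'=\frac1k\sum_r\xi_r\xi_r'.$$

In particular $\sum_s\|z_s\|^2=\sigma^2$. Given the $\xi_r$, the vectors $\sum_s\zeta_sz_s$ and $k^{-1/2}\sum_r\zeta_r\xi_r$ have the same distribution.

We first show that $Z$ is small. By the 2-smoothness of the 4-norm [16], martingale differences $v_r$ in $\mathbf R^k$ satisfy

$$\mathbb E\Big\|\sum_rv_r\Big\|_4^2\le3\sum_r\mathbb E\|v_r\|_4^2.$$

For each coordinate $i$, apply this to $v_r=\big(\frac1k(-1)^{r\cdot s}\xi_r^{(i)}\big)_s$, which has $\|v_r\|_4^2=k^{-3/2}(\xi_r^{(i)})^2$. The 4-norm dominates the maximum, so summing over $i$ gives

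$$\mathbb EZ^2\le3k^{-1/2}\,\mathbb E\sigma^2. \tag{10}$$

Now condition on the $\xi_r$ and use Lindeberg's replacement method. We may assume $\sigma>0$. Let $F_\delta(z)=\mathbb EF(z+\delta G)$, with $G$ standard normal in $\mathbf R^n$. Then $|F_\delta-F|\le\delta\sqrt n$. For a unit vector $u$, two Gaussian integrations by parts give

$$|\partial_u^3F_\delta(z)|=\delta^{-2}\,\big|\mathbb E\big[\partial_uF(z+\delta G)\,((u'G)^2-1)\big]\big|\le\delta^{-2}\,\mathbb E|\zeta^2-1|\le\delta^{-2}.$$

Replace the signs $f(s)$ by the Gaussians $\zeta_s$ one at a time. Their first two moments agree, so by Taylor's theorem each replacement changes the expectation of $F_\delta$ by at most

$$\frac{1+\mathbb E|\zeta|^3}{6}\cdot\frac{\|z_s\|^3}{\delta^2}\le\frac{\|z_s\|^3}{\delta^2}.$$

The two conditional expectations of $F$ therefore differ by at most $2\delta\sqrt n+\sigma^2Z/\delta^2$. With $\delta=(\sigma^2Z)^{1/3}$ this is at most $3\sqrt n\,(\sigma^2Z)^{1/3}$.

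Finally, Hölder's inequality and (10) give

$$\mathbb E(\sigma^2Z)^{1/3}\le(\mathbb E\sigma^2)^{1/3}(\mathbb EZ^2)^{1/6}\le3^{1/6}k^{-1/12}(\mathbb E\sigma^2)^{1/2}.$$

Since $3\cdot3^{1/6}<4$, the lemma follows. □
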